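\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mS}{\texttt{S}}
\newcommand{\mT}{\texttt{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\poly}{\mathrm{poly}}

\title{Sharp Resource Separations Between Layer Orderings\\ in Hybrid Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid models stack recurrent layers and windowed attention layers in a chosen order. Cooper et al.\ (2026) proved that every ordering of depth $D$ has a task on which all other orderings of depth at most $D$ need more resources. For competitors that alternate layer types often enough, the overhead they prove is a factor of at most $1+1/(4D)$, which disappears as models get deeper. We determine the optimal overhead when the input length is not known in advance. Every ordering has a task on which any other ordering of no greater depth needs $2-\delta$ times the recurrent state or $2-\delta$ times the attention cache, for any fixed $\delta>0$. A competitor of any depth that does not contain the target must multiply its state, precision or window by $\sqrt2-\delta$. Matching simulations show that $2$ and $\sqrt2$ are best possible, and the tolerated error does not depend on $D$. For inputs of one fixed length we obtain the factor $2-\delta$ against all competitors of no greater depth except rearrangements of the target, for which we improve the earlier constant.
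\end{abstract}

\section{Introduction}

A hybrid model has two kinds of memory. A recurrent layer keeps a small state for an unlimited time, and a windowed attention layer keeps a large cache for a limited time. The designer must decide in which order to stack them, and would like to know what a poor decision costs.

Cooper, Ma, Mo, Qiu, Bastian, Diakonikolas and Sala \cite{source} showed that no order is safe. For each target ordering $\tau$ of depth $D$ they give a task that $\tau$ solves with window $m+1$ and $O(\log m)$ bits of state and precision. A competitor that lacks the alternation pattern of $\tau$ has the \emph{wrong ordering}, and needs $\Omega(m)$ bits or a polynomially longer window. A competitor that has the pattern but does not contain $\tau$ is \emph{insufficient}, and must multiply some resource by a constant $\lambda_\tau>1$. Their proof gives $\lambda_\tau\le1+1/(4D)$. It covers competitors of depth at most $D$ and error $O(1/D)$.

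This leaves open whether the exact arrangement of a deep model matters. Perhaps the work of a missing or misplaced layer can be shared among the other layers, at a vanishing cost to each. We show that \textbf{in the worst case this work cannot be shared}. Some layer must nearly double its memory, whatever the value of $D$. This is optimal, because a layer with twice the memory can replace two adjacent layers of its type. On the scale used in \cite{source}, where state, precision and window grow by a common factor, \textbf{the optimal universal constant is $\sqrt2$}.

The sharp bounds use inputs of random length, so that, as in next-token prediction, the model does not know where it will be scored. The tasks of \cite{source} have a fixed length. We also prove a theorem in exactly that format. It implies the main theorem of \cite{source} with larger gaps, but we do not obtain a depth-independent constant there in every case. Table~\ref{tab:results} compares the results.

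Section~\ref{sec:theory} states the theorems and explains the ideas. Related work is in Appendix~\ref{app:related}, and complete proofs are in Appendices~\ref{app:main} and~\ref{app:omitted}.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \cite{source} & Theorem~\ref{thm:fixed} & Theorem~\ref{thm:main} & Upper bound\\
Input length & fixed & fixed & random & any\\
\midrule
Common factor on state, precision, window & $\le1+\frac1{4D}$ & $1+\frac1{2D}$ & $\sqrt2-\delta$ & $\sqrt2$\\
Factor on state or cache & & $\frac D{D-1}-\delta$ & $2-\delta$ & $2$\\
Bits for a wrong ordering & $\Omega(m)$ & $\Omega(m\log m)$ & $\Omega(m\log m)$ & $O(m\log m)$\\
Tolerated error & $\Theta(1/D)$ & $\Theta(1/D)$ & $\Theta(\delta^2)$ & \\
\bottomrule
\end{tabular}
\caption{Separations that hold for every target of depth $D\ge2$. The upper bounds are those of Theorem~\ref{thm:upper}.}
\label{tab:results}
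\end{table}

\section{Sharp Bounds for Hybrid Layer Ordering}\label{sec:theory}

\noindent\textbf{Preliminaries and Notation.}
We use the model of \cite{source}. A model embeds each input token in $\{0,1\}^P$, applies a sequence of layers whose tokens lie in $\{0,1\}^P$, and decodes each output token. We call $P$ the \emph{precision}. The model's answer is its last output token, and its error is the probability that this answer is wrong. Logarithms are to base $2$.

\noindent\textbf{Transformer Layer.}
A \mT-layer with window $W$ outputs at each position an arbitrary fixed function of its last $W$ input tokens. Positions before the start hold a padding symbol. We call $WP$ the size of its \emph{cache}.

\noindent\textbf{State-Space Model Layer.}
An \mS-layer with $B$ bits is an automaton with at most $2^B$ states. It updates its state on each token and outputs a function of the new state.

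A \emph{profile} is a nonempty word $A$ over $\{\mS,\mT\}$ listing the layers from bottom to top. The class $\cM_A(B,P,W)$ consists of the models with this profile and these budgets. We write $\tau\preceq A$ if $\tau$ is a subsequence of $A$. The profile $\comp(\tau)$ is obtained by shortening each run of equal letters in $\tau$ to one letter.

\subsection{The Optimal Overhead under Budget Constraints}

\begin{theorem}\label{thm:main}
Fix a profile $\tau$ of depth $D$, $\delta\in(0,1/10)$ and $\epsilon\in(0,1)$. There are a constant $c_0>0$, tasks $F_m$, input distributions $\mu_m$, and budgets $B_\tau,P_\tau=\Theta(\log m)$ and $W_\tau=m+1$ with the following properties. The vocabulary size and the input lengths are at most $\poly(m)$.
\begin{enumerate}
\item (Completeness) A model in $\cM_\tau(B_\tau,P_\tau,W_\tau)$ computes $F_m$ on every input.
\end{enumerate}
For every profile $A$ and all sufficiently large $m$, every $M\in\cM_A(B,P,W)$ with error at most $(\delta/200)^2$ under $\mu_m$ satisfies the following.
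\begin{enumerate}
\setcounter{enumi}{1}
\item (Soundness at no greater depth) If $|A|\le D$ and $A\ne\tau$, then
\[
B>(2-\delta)B_\tau\qquad\text{or}\qquad WP>(2-\delta)W_\tau P_\tau .
\]
\item (Soundness at any depth) If $\tau\not\preceq A$, then one of these two inequalities holds or $P>(3/2-\delta)P_\tau$. In particular,
\[
\max\{B/B_\tau,\ P/P_\tau,\ W/W_\tau\}>\sqrt2-\delta .
\]
\item (Soundness for wrong ordering) If $\comp(\tau)\not\preceq A$, then $W>m^{1/\epsilon}$ or $\max\{B,P\}>c_0\,m\log m/|A|$.
\end{enumerate}
\end{theorem}

Part 2 concerns the memory of a single layer, which is $B$ for recurrence and $WP$ for attention. Part 3 says that extra layers, however many, do not remove the overhead unless they complete a copy of $\tau$. The next theorem shows that the constants cannot be raised.

\begin{theorem}\label{thm:upper}
Let $M\in\cM_\tau(B,P,W)$, where $\tau$ has depth $D$.
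\begin{enumerate}
\item If $\tau\ne\comp(\tau)$, there is a profile $A$ of depth $D-1$ with $\comp(A)=\comp(\tau)$ such that $M$ is simulated in $\cM_A(2B,P,W)$ or in $\cM_A(B,P,2W)$.
\item Let $\lambda>\sqrt2$, and let $W,P$ be large in terms of $\lambda$. If $\tau$ has four consecutive \mT-layers and $A$ is obtained by deleting one of them, then $M$ is simulated in $\cM_A(B,\lambda P,\lambda W)$.
\item One \mS-layer with $O(D(B+WP))$ bits and precision $P$ simulates $M$.
\end{enumerate}
\end{theorem}

Items 1 and 3 are the standard merging arguments. Item 1 shows that the factor $2$ is optimal for every $\tau$ that has an insufficient competitor. Item 3 shows that the order $m\log m$ is optimal for competitors with an \mS-layer. Item 2 shows that no family of tasks with growing precision gives a universal common factor above $\sqrt2$.

\noindent\textbf{Warm Up: A Recurrent State Cannot Be Split.}
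Suppose three \mS-layers each store a $b$-bit \emph{key}. Two layers with $1.5b$ bits each can store the same keys. Now let the input apply a uniformly random permutation to each key. A layer holding half of a key knows a set of $2^{b/2}$ candidates. The permutation turns this into a random set, which has no short description, and the knowledge is lost. So a layer with fewer than $(2-\delta)b$ bits carries at most one key. In our task each \mS-layer of $\tau$ has a key, and this argument assigns to each key its own \mS-layer of the competitor.

\noindent\textbf{An Attention Cache Cannot Be Split.}
Each \mT-layer of the target applies to the current symbol a random permutation indexed by the $n\approx m P_\tau$ bits in its window. A stack of $c$ such layers applies a product of $c$ permutations. We show that fewer than $c$ caches of $(2-\delta)n$ bits cannot predict this product at the moment the symbol arrives. Direct counting fails, since one such layer has a far longer description than the whole task. We therefore find a small set of inputs on which every cache takes far fewer values than one of the target's windows, and count only on that set (Lemmas~\ref{lem:sampling} and~\ref{lem:sketch}).

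\noindent\textbf{A Bandwidth Argument for Misplaced Layers.}
It remains to force the competitor's \mT-layers into the right places. Each key selects one symbol from the target's stream at its own height. The layers below do not know the key, so they must deliver almost all of that stream. They must also pass each new symbol upward at once, because the input may end at any time. With limited precision these two demands force the competitor's tokens at this height to reveal much of the target's tokens without delay. The previous argument then applies between two keys (Lemma~\ref{lem:bandwidth}). This replaces the size-2 cover of \cite{source}, which requires $|A|\le D$.

\subsection{Inputs of a Fixed Length}\label{sec:fixed}

Only the bandwidth argument uses the random length. Without it we obtain the following.

\begin{theorem}\label{thm:fixed}
For the same tasks and budgets there are distributions $\nu_m$, each supported on one length $L_m\le\poly(m)$, with the following property. For every $A$ and all sufficiently large $m$, let $M\in\cM_A(B,P,W)$ have error at most $1/(500(D+3))$ under $\nu_m$. Then part 4 of Theorem~\ref{thm:main} holds. Moreover, if $|A|\le D$ and $A\ne\tau$, then
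\[
B>(2-\delta)B_\tau\qquad\text{or}\qquad WP>(\theta-\delta)W_\tau P_\tau,
\]
where $\theta=D/(D-1)$ if $A$ is a rearrangement of $\tau$, and $\theta=2$ otherwise.
\end{theorem}

Taking $\delta$ small gives \cite[Theorem 1]{source} with $\lambda_\tau=1+1/(2D)$, and with $m\log m$ in place of $m$ for wrong orderings.

\section{Conclusion}

The worst-case cost of changing a layer ordering does not shrink with depth. It is a factor $2$ in the memory of one layer, and a factor $\sqrt2$ when all budgets grow together. Three questions remain. Does the factor $2$ hold for rearrangements on inputs of a fixed length? Can the precision alternative in part 3 of Theorem~\ref{thm:main} be dropped? Finally, our tasks use random tables, as do those of \cite{source}, and we do not know how to obtain the same bounds with efficiently computable layers.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of ``uniform'' parts. \emph{European J. Combin.}, 2007.
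\bibitem{bgkl} L. Babai, A. G\'al, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 2003.
\bibitem{cpw} L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. \emph{FOCS}, 2025.
\bibitem{earlier} J. Cooper et al. Expressivity-efficiency tradeoffs for hybrid sequence models. 2026.
\bibitem{source} J. Cooper, M. Ma, J. Mo, S. Qiu, N. Bastian, I. Diakonikolas, F. Sala. The effect of layer ordering in hybrid architectures. arXiv:2610.18104, 2026.
\bibitem{gt} R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. \emph{FOCS}, 2000.
\bibitem{hedlund} G. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. \emph{Math. Systems Theory}, 1969.
\bibitem{kr} K. Krohn, J. Rhodes. Algebraic theory of machines I. \emph{Trans. Amer. Math. Soc.}, 1965.
\bibitem{larsen} K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. \emph{FOCS}, 2012.
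\bibitem{ms} J. Massey, M. Sain. Inverses of linear sequential circuits. \emph{IEEE Trans. Computers}, 1968.
\bibitem{olmo} W. Merrill et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.
\bibitem{ptw} R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{siegel} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.}, 2004.
\bibitem{ye} X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
\bibitem{zubic} N. Zubi\'c, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. \emph{TMLR}, 2026. arXiv:2604.14501.
\end{thebibliography}

\appendix

\section{Notation}

Asymptotic notation refers to $m\to\infty$ with $\tau,\delta,\epsilon,A$ fixed. We write $\Ent$ for Shannon entropy and $\rho(Y)$ for the density of a set $Y$ in its ambient set.

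\begin{center}
\begin{tabular}{c|l}
Symbol & Meaning\\ \hline\hline
$s,\ t$ & Numbers of \mS-layers and \mT-layers in $\tau$.\\
$a_i$ & Number of \mT-layers below the $i$-th \mS-layer of $\tau$; $a_0=0$ and $a_{s+1}=t$.\\
$\zeta,\ \gamma,\ \kappa$ & $\zeta=\delta/20$, \ $\gamma=\zeta/(2(D+5))$, \ $\kappa=\lceil1/\epsilon\rceil\ge2$.\\
$g,\ \Lambda,\ R$ & Guard length $m^{\kappa+1}$, stream length $m^{\kappa+2}$, list size $m^4$.\\
$p$ & The least even integer that is at least $(\kappa+8)(D+1/\zeta)\log m$.\\
$N,\ n$ & $N=2^p$ and $n=(m-1)p$.\\
$\cK,\ K$ & The key space $[\Lambda]\times\Z_N\times\Z_N\times\Z_N\times[N^{\lceil10/\delta\rceil}]$ and its size.\\ \hline
\end{tabular}
\end{center}

The five fields of a key are its \emph{index}, its \emph{digit}, its first and second \emph{accumulators}, and a filler.

\section{Related Work}\label{app:related}

\noindent\textbf{Theory of Hybrid Models.}
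The closest work is \cite{source}, which builds on the separation of hybrid from pure models in \cite{earlier}. From \cite{source} we take the model, chains of random tables, long blank guards with staggered cuts (Lemma~\ref{lem:cut}), and the idea of tracking short lists of candidate keys. Merrill et al.\ \cite{olmo} separate hybrids from Transformers assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Depth lower bounds are known for full attention \cite{cpw}, for full attention mixed with linear attention \cite{ye}, and for affine SSMs \cite{zubic}. These use the algebraic form of the layers and do not apply to the arbitrary layers considered here.

\noindent\textbf{Proof Techniques.}
Section~\ref{app:keys} is an average-case analogue of the fact that simple groups are prime for cascades of automata \cite{kr}. Lemma~\ref{lem:sampling} is a form of cell sampling \cite{siegel,ptw,larsen}. It uses a uniformization step as in \cite{alon}, and groups its maps as in the Dilworth truncation of a submodular function. The counting in Lemma~\ref{lem:sketch} is an incompressibility argument in the spirit of \cite{gt}. The target's \mT-layers are cellular automata that are permutive in both end cells \cite{hedlund}. The last step in the proof of Theorem~\ref{thm:fixed} adapts the lower bound for generalized addressing in \cite{bgkl}. The proof of Theorem~\ref{thm:upper} uses convolutional codes with feedforward inverses \cite{ms}.

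\section{Proving Theorem~\ref{thm:main}}\label{app:main}

We define the task, prove one set of lemmas for each layer type, and then treat wrong orderings and insufficient profiles.

\subsection{The task}

Let $H=(H_1,\dots,H_t)$, where each table $H_a$ maps $\Z_N^{m-1}$ to permutations of $\Z_N$. The vocabulary has a blank, \emph{shuffle tokens} $(i,e)\in[s]\times\{1,2\}$, \emph{readout tokens} $(\mathrm{read},y)$, and \emph{stream tokens} $(f,y)$. Here $y\in\Z_N$ is the token's \emph{symbol} and $f\in\{\mathrm{warm},\mathrm{main},\mathrm{link},\mathrm{probe}_0,\dots,\mathrm{probe}_s\}$ is its flag.

Fix two permutations of $\cK$: a $K$-cycle, and a transposition of two neighbors on that cycle. Every permutation of $\cK$ is a product of at most $K^3$ copies of these two generators.

\begin{definition}[Target model and task]
The model $M_H$ has profile $\tau$. Each layer copies its input token except as follows.

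If the last $m+1$ inputs of the $a$-th \mT-layer are stream tokens with symbols $y_{k-m},\dots,y_k$, it replaces $y_k$ by
\begin{equation}\label{eq:rule}
y_{k-m}+H_a(y_{k-m+1},\dots,y_{k-1})(y_k).
\end{equation}
The $i$-th \mS-layer stores \emph{key $i$}, an element of $\cK$ with a fixed initial value. It also counts main tokens modulo $\Lambda$.
\begin{itemize}
\item On $(i,e)$ it applies the $e$-th generator to its key.
\item On $(\mathrm{main},y)$ it adds $y$ to its first accumulator if the updated count is congruent to its index.
\item On $(\mathrm{link},y)$ it adds $y$ to its second accumulator and replaces $y$ by its digit.
\item On $(\mathrm{probe}_i,y)$ it adds its digit to $y$.
\item On $(\mathrm{read},y)$ it adds $(\text{index}-1)\Lambda^{i-1}$ to $y$.
\end{itemize}
The task $F_H$ maps a sequence to the last output token of $M_H$.
\end{definition}

A token takes $P_\tau=p+O(1)$ bits, and the window is $W_\tau=m+1$. An \mS-layer stores its key, its count and its output token in $B_\tau=\lceil\log K\rceil+\lceil\log\Lambda\rceil+P_\tau\le\log K+2p$ bits. This proves completeness for every $H$.

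\begin{definition}[Input distributions]
A \emph{guard} consists of $g$ blanks. A \emph{mix block} spells independent uniform permutations $\pi_1,\dots,\pi_s$ of $\cK$, one for each key, and is padded with blanks to length $sK^3$. A \emph{stream block} has warm tokens at positions $1-tm,\dots,0$, main tokens at positions $1,\dots,\Lambda$, and a link token at position $\Lambda+1$. Its symbols $x_k$ are independent and uniform. A \emph{round} is a mix block, a guard, a stream block and a guard.

There are $s+3$ \emph{tails}, all of the same length. The link tail is a round without its last guard. The $\mathrm{probe}_i$ tail is the same with its last flag changed to $\mathrm{probe}_i$. The readout tail consists of blanks followed by $(\mathrm{read},0)$.

Draw $m$ independent rounds. Under $\nu_m$, append a uniformly chosen tail. Under $\mu_m$, with probability $1/3$ each, append the readout tail, append the link tail, or stop at a uniformly random main token.
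\end{definition}

Since $\Lambda^s\le N$, the correct readout determines all $s$ indices. Within a stream block, let $y^a_k$ be the symbol leaving the $a$-th \mT-layer of $M_H$ at position $k\le\Lambda$, with $y^0=x$. For $k\in[\Lambda+1]$, let $G_k^{a,a'}$ be the composition of the permutations \eqref{eq:rule} that \mT-layers $a+1,\dots,a'$ apply at position $k$. It depends only on $H$ and $x_{<k}$. For $k\in[\Lambda]$, the symbol $y_k^a$ is uniform given $(H,x_{<k})$, and $y^{a'}_k=G_k^{a,a'}(y^a_k)$.

\paragraph{Standing assumption.}
Fix $A$ and one soundness claim of Theorem~\ref{thm:main} or~\ref{thm:fixed}, with $c_0=\gamma/8$. Put $\beta=\zeta$ if the claim concerns $\mu_m$, and $\beta=1/4$ if it concerns $\nu_m$. Let $\cH$ be the set of $H$ for which some model with profile $A$ violates the claim on $F_H$, and choose such a model $M$ for each $H\in\cH$. We assume that $\cH$ has density at least $1/m$ and derive a contradiction for large $m$.

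In every case $W\le m^\kappa$ and $B,P=O(m\log m)$. A bounded number of times we will \emph{fix} a parameter with $\poly(m)$ possible values, starting with $(B,P,W)$. This means shrinking $\cH$ to the tables with the most common value. Thus $\cH$ always has density $m^{-O(1)}$.

\begin{lemma}[Staggered cut]\label{lem:cut}
Take a stack of consecutive layers, $J$ of which are \mT-layers, and a position $u$. Record the state of each \mS-layer after position $u+jW$, where $j$ counts the \mT-layers below it in the stack. These states and the stack's input after position $u$ determine all later states, and the stack's output after position $u+JW$.
\end{lemma}
\begin{proof}
Go up the stack. An \mS-layer can be run from its recorded state. If the input of a \mT-layer is known after position $v$, its output is known after position $v+W$.
\end{proof}

The \emph{record} $C^\ell$ at a guard is this tuple of states for the first $\ell$ layers of $M$, where $u$ is the last position before the guard. It has at most $|A|B$ bits. As $g>|A|W$, the record and the later input determine the later records $C^\ell$, and the output of layer $\ell$ after the guard. The record $C^0$ and all records at the start of round 1 are taken to be constant.

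\subsection{A recurrent layer carries one key}\label{app:keys}

In this subsection $H$ and $M$ are fixed, and the randomness is the input. At a guard, key $i$ is \emph{exposed} to $C^\ell$ if its value has conditional probability greater than $1/R$ given $C^\ell$. Otherwise it is \emph{hidden}. An exposed key lies in a list of at most $R$ values determined by the record.

\begin{lemma}[Mixing]\label{lem:mix}
Consider a round, or a link or probe tail. Let $I$ be a set of one or two keys and $C$ a record at its start. Let $E$ be an event, determined by the earlier input, on which the keys in $I$ are hidden from $C$. Let $Z\in\cK^I$ be their values after the mix block.

Let $Y\subseteq\cK^I$ be determined by $C$ and the new input. Suppose that $Y$ takes at most $2^{O(m\log m)}$ values once $C$ and all new input other than $\pi=(\pi_i)_{i\in I}$ are fixed. Then
\[
\Pr[E,\ Z\in Y]\le(1+o(1))\,\E[\mathbf 1_E\,\rho(Y)]+O(m^{-2}).
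\]
\end{lemma}
\begin{proof}
Fix $C$ and the new input other than $\pi$. Let $w(z)$ be the conditional probability that $E$ holds and the keys start at $z$. Let $|w|$ be the total mass. Each value of each coordinate has mass at most $1/R$. Put $q=m^2$. For a fixed set $Y$,
\[
\E_\pi\big[w(\pi^{-1}Y)^q\big]\le b_Y^q,\qquad b_Y:=\rho(Y)\,|w|\Big(\frac K{K-q}\Big)^2+\frac{2q}R .
\]
To see this, expand the power and reveal $q$ points and their images one at a time. The points that share a coordinate with an earlier point have mass at most $2q/R$. The image of any other point is uniform on a set of size at least $(K-q)^{|I|}$.

By Markov's inequality, $w(\pi^{-1}Y)>(1+m^{-1/2})b_Y$ with probability at most $2^{-m^{3/2}}$. Take a union bound over the possible $Y$, and average over what was fixed.
\end{proof}

The \emph{level} of a key is the least $\ell$ such that the key is exposed to $C^\ell$, or $\infty$ if there is none. After any round the filler is uniform, so a finite level is positive and is the position of an \mS-layer.

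Call a round \emph{stable} if the levels $\ell_1,\dots,\ell_s$ are the same at its start and its end, are finite, and satisfy $\ell_1\le\dots\le\ell_s$. If $B\le(2-\delta)B_\tau$, we also require these inequalities to be strict. The \emph{loss} of round $r$ is the sum of
\begin{itemize}
\item the indicator that round $r$ is not stable;
\item the error indicators of the link and probe tails that the distribution uses, each appended to the same $m$ rounds;
\item under $\mu_m$, the fraction of main positions of round $r$ at which $M$ errs.
\end{itemize}

\begin{lemma}[A stable round]\label{lem:stable}
There are a round $r$ and \mS-layers $\ell_1\le\dots\le\ell_s$, distinct if $B\le(2-\delta)B_\tau$, such that the following holds. The event $E$ that these are the levels at the start of round $r$ has probability $\Omega(1)$, and the expected loss of round $r$ given $E$ is at most $2\beta^2/25$. Moreover, let $E^*\subseteq E$ be the event that in addition every key $i$ is hidden from $C^{\ell_i-1}$ at the start of the tail. Then $\Pr[E\setminus E^*]=O(1/m)$.
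\end{lemma}
\begin{proof}
Lemma~\ref{lem:mix} shows that each of the following events has probability $O(m^{-2})$ in a given round. In each case $Y$ depends on $\pi$ only through a record at the end of the round.

(a) \emph{Key $i$ is hidden from $C^\ell$ at the start and exposed to $C^\ell$ at the end.} The stream block changes only the accumulators. So after the mix block the key lies in a set of density at most $RN^2/K$.

(b) \emph{Key $i$ is hidden from $C^\ell$ at the start, and key $i+1$ is exposed to $C^\ell$ at both the start and the end.} Given the two records and $\pi_{i+1}$, there are at most $R^2$ candidates for the amount added to the second accumulator of key $i+1$. This amount is the image of the digit of key $i$ under the permutation $G^{a_i,a_{i+1}}_{\Lambda+1}$. So key $i$ lies in a set of density at most $R^2/N$.

(c) \emph{$B\le(2-\delta)B_\tau$, and two keys are hidden from $C^{\ell-1}$ at the start and exposed to $C^\ell$ at the end.} The final value of $C^{\ell-1}$ leaves at most $2^B\le K^{2-\delta}N^4$ choices for $C^\ell$. So the pair lies in a set of density at most $2^BR^2N^4/K^2\le R^2/N^2$, using $K^\delta\ge N^{10}$.

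(d) \emph{The round is the last one, key $i$ is hidden from $C^{|A|}$ at its start, and $M$ answers the readout correctly.} The final record determines $M$'s answer, and hence the index of key $i$. So the key lies in a set of density at most $1/\Lambda$.

With probability $1-O(1/m)$ none of these events occurs in any round. Then levels never decrease, by (a). This gives the claim about $E^*$. If the readout is also correct, then by (d) the levels are finite up to the start of round $m$. They therefore change in at most $s|A|+1$ rounds. By (b) and (c), all other rounds are stable.

The errors on the mixture components of the distribution sum to at most $\beta^2/30$. Hence some round has expected loss at most $\beta^2/30+O(1/m)\le\beta^2/25$. The starting level vectors whose conditional expected loss is at most $2\beta^2/25$ have total probability at least $1/2$. There are $O(1)$ vectors, so one of these has probability $\Omega(1)$. Its conditional expected loss is below $1$, so it occurs in a stable round and has the required form.
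\end{proof}

From now on fix $r$ and the $\ell_i$ over $\cH$, and put $\ell_0=0$ and $\ell_{s+1}=|A|+1$. We work either in round $r$, with the event $E$ and its loss, or in a link or probe tail used by the distribution, with the event $E^*$ and that tail's error as the loss.

A \emph{history} is the input before the stream block. It is \emph{good} if the event holds and the expected loss given the history is at most $\beta$. An \emph{$i$-companion} of a history $\omega$ is a good history with the same record $C^{\ell_i-1}$ at its last guard. For the same continuation, layer $\ell_i$ receives the same input after $\omega$ as after any $i$-companion.

\begin{lemma}[Companions]\label{lem:comp}
For any set of at most two keys there is a good history $\omega$ with the following property. For each key $i$ in the set, at least a $1-\beta$ fraction of $\cK$ occurs as the value of key $i$ after an $i$-companion of $\omega$. In particular, so does a $1-\beta$ fraction of the indices, and of the digits.
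\end{lemma}
\begin{proof}
Condition on the event. The expected loss is at most $\beta^2/10$, so the history is good with probability at least $1-\beta/10$. Let $Y$ be the set of values of key $i$ after $i$-companions of the history. It depends only on $C^{\ell_i-1}$ after the mix block. If the history is good, its own key lies in $Y$. Lemma~\ref{lem:mix} gives $\E[\rho(Y)]\ge1-\beta/10-o(1)$. By Markov's inequality, $\rho(Y)<1-\beta$ with probability at most $1/10+o(1)$. A union bound finishes the proof.
\end{proof}

\subsection{An attention layer evaluates one table}

For $1\le c\le D$, say that $J\ge0$ maps are \emph{$c$-small} if each takes at most $2^{(d-\zeta/2)n}$ values, where either $d=2$ and $J<c$, or $d=c$ and $J=1$. In both cases $(d-1)J<c$.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\cX\subseteq(\{0,1\}^n)^c$ have density at least $2^{-\gamma n}$, and let $V_1,\dots,V_J$ be $c$-small maps on $\cX$. Write $X_i$ for the $i$-th coordinate map. For large $n$ there are $i\in[c]$ and $\cX'\subseteq\cX$ with
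\[
|X_i(\cX')|\ge2^{\gamma n/2}\Big(1+\sum_j|V_j(\cX')|\Big).
\]
\end{lemma}
\begin{proof}
Put $\sigma=\zeta/2=(D+5)\gamma$. For $\Gamma\subseteq[J]$ let $V_\Gamma=(V_j)_{j\in\Gamma}$.

\emph{Uniformization.} Consider the $O(1)$ maps $\phi$ of the form $V_\Gamma$ or $(X_i,V_\Gamma)$. Classify the points of $\cX$ by the sizes of their fibers under these maps, rounded down to powers of two. The largest class $\cX_1$ has size at least $|\cX|/n^{O(1)}$.

Put $h(\phi)=\frac1n\log|\phi(\cX_1)|$. If $b$ is the rounded fiber size of $\phi$ on this class, then $|\phi(\cX_1)|\le|\cX|/b$, and every fiber in $\cX_1$ has size below $2b$. So every fiber has density at most $2^{-(h(\phi)-o(1))n}$ in $\cX_1$. Under the uniform distribution on $\cX_1$ we therefore have $\Ent(\phi)/n=h(\phi)-o(1)$. The size of $\cX_1$ also gives $\Ent((X_i)_{i\in I})/n\ge|I|-\gamma-o(1)$ for all $I\subseteq[c]$.

\emph{Grouping the maps.} Let $h_0=1-2\gamma$ and $w(\Gamma)=\max\{h(V_\Gamma)-h_0,0\}$. Choose a partition of $[J]$ that minimizes the sum of $w(\Gamma)+\gamma$ over its parts. Each part satisfies
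\begin{equation}\label{eq:part}
h(V_\Gamma)\le1+(d-1)|\Gamma|-\sigma+\gamma .
\end{equation}
For $J=1$ this follows from the hypothesis. For $d=2$, splitting the part into singletons does not lower the sum. Hence $h(V_\Gamma)\le h_0+|\Gamma|(1-\sigma+3\gamma)$, which implies \eqref{eq:part} because $\sigma\ge3\gamma$.

Say that a part $\Gamma$ \emph{covers} $i$ if $h(X_i,V_\Gamma)<h(V_\Gamma)+\gamma$. If it covers all of $I$, subadditivity of entropy gives
\[
|I|-\gamma\le h(V_\Gamma)+|I|\gamma+o(1).
\]
By \eqref{eq:part} and $(c+2)\gamma<\sigma$, the integer $|I|$ is at most $(d-1)|\Gamma|$. Since $(d-1)J<c$, some $i$ is covered by no part.

For this $i$ and every collection $\mathcal Q$ of parts, with union $\Gamma^*$, we claim that
\begin{equation}\label{eq:spread}
h(X_i,V_{\Gamma^*})\ge h_0+\gamma+\sum_{\Gamma\in\mathcal Q}w(\Gamma)-o(1).
\end{equation}
Parts with $w(\Gamma)=0$ can be discarded, as this only lowers the left side. If no part remains, use $h(X_i)\ge1-\gamma-o(1)$. If one remains, use that it does not cover $i$. If several remain, merging them does not lower the sum, so $w(\Gamma^*)\ge\gamma+\sum_{\Gamma\in\mathcal Q}w(\Gamma)$. This proves \eqref{eq:spread}.

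\emph{Sampling.} For each part $\Gamma$, keep each value of $V_\Gamma$ independently with probability $2^{-w(\Gamma)n}$. Let $\cX'$ consist of the points of $\cX_1$ all of whose values are kept. Then $\E|V_j(\cX')|\le2^{h_0n}$ for every $j$.

Let $S$ count the ordered pairs of points of $\cX'$ with the same $X_i$. Sort the pairs in $\cX_1$ by the collection $\mathcal Q$ of parts on which they agree. The fiber bound and \eqref{eq:spread} give
\[
\E S\le(\E|\cX'|)^2\sum_{\mathcal Q}2^{\left(\sum_{\Gamma\in\mathcal Q}w(\Gamma)-h(X_i,V_{\Gamma^*})+o(1)\right)n}
\le(\E|\cX'|)^2\,2^{-(h_0+\gamma-o(1))n}.
\]
By Cauchy--Schwarz, $(\E|\cX'|)^2\le\E|X_i(\cX')|\cdot\E S$. Hence $\E|X_i(\cX')|\ge2^{(h_0+\gamma-o(1))n}$. The required inequality holds in expectation, and so for some outcome.
\end{proof}

Fix a position $k\in[\Lambda+1]$ of a stream block and $0\le a<a'\le t$. Put $c=a'-a$ and $G=G_k^{a,a'}$. Let $\xi$ be auxiliary randomness independent of $(H,x_{<k})$.

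\begin{definition}[Sketch]
A \emph{sketch} for $G$ with $b$ bits of advice consists of $\xi$ and the following strings.
\begin{itemize}
\item A \emph{program} of at most $2^{\gamma n/2}$ bits, which is any function of $(H,\xi)$.
\item \emph{Advice} of $b$ bits, which is any function of $(H,\xi,x_{<k})$.
\item $J$ \emph{pages} of at most $2^{\gamma n/2}$ bits each. Page $j$ is any function of $(H,\xi,V_j(x_{<k}))$. The \emph{views} $V_1,\dots,V_J$ are $c$-small maps that may depend on $(H,\xi)$.
\end{itemize}
\end{definition}

In the main application a view is the cache of a \mT-layer, and its page lists that layer's response to every possible new token.

\begin{lemma}[Sketches do not predict]\label{lem:sketch}
Let $H$ be uniform in $\cH$, and let $Q\in\Z_N$ be uniform and independent of $(H,\xi,x_{<k})$. A list of $R'$ symbols computed from $Q$ and a sketch contains $G(Q)$ with probability at most $R'(b+O(n))/N$. Consequently, the entropy of $G(Q)$ given $Q$ and the sketch is at least $p-\log(b+O(n))$.
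\end{lemma}
\begin{proof}
For each $H$, the $t$ windows $(y^j_{k-m},\dots,y^j_{k-1})$ with $0\le j<t$ are in bijection with $x_{k-tm},\dots,x_{k-1}$. Indeed, solve \eqref{eq:rule} repeatedly for its oldest symbol. The last $um$ symbols of $y^j$ and the last $m$ symbols of $y^{j-1}$ before position $k$ then give the last $(u+1)m$ symbols of $y^{j-1}$. Descending from $j=t-1$ recovers the $tm$ input symbols. So the windows are uniform and independent of $H$.

Let $X\in(\{0,1\}^n)^c$ be the arguments of $H_{a+1},\dots,H_{a'}$ at position $k$. Condition on $\xi$, on the remaining window symbols, and on the older input symbols. Then $X$ is uniform, and the sketch and $G$ are functions of $(H,X)$.

It suffices to treat $R'=1$. The predictor turns the sketch into a map $\Z_N\to\Z_N$. Let $\cX_H$ be the set of $X$ for which this map agrees with $G$ on at least $b_1=b+(c+J+2)n$ points.

Suppose that $\cX_H$ has density at least $2^{-\gamma n}$. Apply Lemma~\ref{lem:sampling} and keep one point for each value of $X_i$. We obtain $v$ points with distinct $X_i$, where $1\le v\le2^n$. The program and all pages used by these points, padded to full length, occupy at most $v$ bits. For each point, write down the point, its advice, and $J$ pointers of $n$ bits to its pages. Thus the points and their predicted maps have a description of $v((c+J)n+b+1)$ bits.

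Fix $i$, $v$ and such a description, and let $H$ be uniform over \emph{all} tables. Given the tables other than $H_{a+i}$, the permutations $G$ at the $v$ points are independent and uniform. Each agrees with a given map on at least $b_1$ points with probability at most $1/b_1!\le2^{-b_1}$. By a union bound, the $H$ for which $\cX_H$ is this dense have density at most
\[
c\sum_{v\ge1}2^{-v(2n-1)}\le2^{-n}.
\]
Since $\cH$ has density $m^{-O(1)}$, the prediction is correct with probability at most $b_1/N+2^{-\Omega(n)}$. Finally, conditional entropy is at least the negative logarithm of the best guessing probability.
\end{proof}

\begin{lemma}[Reach]\label{lem:reach}
Let $B=O(\log m)$ and $1\le a\le t$, and let the first $\ell$ layers contain $J$ \mT-layers. Suppose that for every $H\in\cH$ there are a history and a position $k\in[\Lambda+1]$ with the following property. From the output of layer $\ell$ at position $k$, or from $C^\ell$ at the next guard, one can list $R$ symbols that include $G_k^{0,a}(x_k)$ with probability at least $1/2$. The listing rule may depend on $H$. Then $JW\ge(a-\zeta)m$.
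\end{lemma}
\begin{proof}
Fix $k$ and let $\xi=x_{>k}$. Use one view, consisting of the $JW$ input tokens before position $k$ and the states of Lemma~\ref{lem:cut} for $u=k-1-JW$. If $JW<(a-\zeta)m$, this view takes at most $N^{JW}2^{|A|B}\le2^{(a-\zeta/2)n}$ values. Together with $(H,\xi)$ it determines the list for every value of $x_k$. Take these $N$ lists as its page. This contradicts Lemma~\ref{lem:sketch} with $Q=x_k$, since $Rn=o(N)$.
\end{proof}

\subsection{Wrong ordering}\label{app:wrong}

We refute the standing assumption for part 4, under either distribution. Here $B,P\le\gamma n/(8|A|)$.

If a \mT-layer lay between $\ell_i$ and $\ell_{i+1}$ for every $0\le i\le s$ with $a_i<a_{i+1}$, we would have $\comp(\tau)\preceq A$. So choose $i$ with $a_i<a_{i+1}$ and no such \mT-layer. Call the layers numbered from $\max\{\ell_i,1\}$ to $\min\{\ell_{i+1},|A|\}$ the \emph{run}. They are all \mS-layers. We build a sketch without pages for $G=G_{\Lambda+1}^{a_i,a_{i+1}}$.

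Work in round $r$ if $i<s$, and in the link tail if $i=s$. For most $q\in\Z_N$ we define an experiment in which the target applies $G$ to $q$.
\begin{itemize}
\item If $i=0$, take one good history and let the link symbol be $q$. The advice is $x_{\le\Lambda}$.
\item If $i\ge1$, take $\omega$ from Lemma~\ref{lem:comp} for key $i$. For a $1-\beta$ fraction of the $q$, choose an $i$-companion after which key $i$ has digit $q$. Let $\xi=x_{\Lambda+1}$. The advice is the input to the run from the start of the stream block to the end of the round or tail. If $i<s$, it also includes $C^{\ell_i-1}$ at the end of the round. The advice does not depend on $q$.
\end{itemize}
In both cases the advice has $O(\Lambda n)$ bits.

The program contains the embedding, the decoding, the rules of the run, and the starting states of the run in each experiment. If $i<s$, it also contains the starting value of key $i+1$ in each experiment, and the list of exposed values of that key for each final value of $C^{\ell_{i+1}}$. Its size is $(2^{B+P}+2^{|A|B})\poly(m)\le2^{\gamma n/2}$.

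The sketch lets us simulate the run in every experiment. If $i=s$, the output symbol is $G(q)$ with probability at least $1-\beta$. If $i<s$, the round is stable with probability at least $1-\beta$. We then obtain at most $R$ candidates for the amount added to the second accumulator of key $i+1$, and this amount is $G(q)$.

So we list $G(Q)$ with probability at least $(1-\beta)^2>1/2$. This contradicts Lemma~\ref{lem:sketch}, since $R\Lambda n=o(N)$. \qed

\subsection{Missing or misplaced layers}

\begin{lemma}[Bandwidth]\label{lem:bandwidth}
Work under $\mu_m$, with $B\le(2-\delta)B_\tau$, $WP\le(2-\delta)W_\tau P_\tau$ and $P\le2p$. Let $0\le i<i'\le s+1$, and suppose that fewer than $a_{i'}-a_i$ \mT-layers lie between $\ell_i$ and $\ell_{i'}$. Then
\[
|\{i,i'\}\cap[s]|\cdot(P-p)\ge(1-9\zeta)p .
\]
\end{lemma}
\begin{proof}
For each $H$, take the history $\omega$ of Lemma~\ref{lem:comp} in round $r$ for the keys in $\{i,i'\}\cap[s]$. Entropies are over a uniform $H\in\cH$ and the stream block that follows $\omega$.

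For $j\in\{i,i'\}$ define two sequences on the main positions. Let $Y=y^{a_j}$. Let $U$ be the input to layer $\ell_j$ if $j\in[s]$, the raw input if $j=0$, and the decoded output if $j=s+1$. We will define a string $\Theta$ of $\poly(m)$ bits that depends only on $H$ and is empty for $j\notin[s]$. Put $\Pi_k=(U_{<k},Y_{<k},\Theta)$ and
\[
f_j^+=\frac1\Lambda\sum_{k=1}^\Lambda\Ent(U_k\mid Y_k,\Pi_k),\qquad
f_j^-=\frac1\Lambda\sum_{k=1}^\Lambda\Ent(Y_k\mid U_k,\Pi_k).
\]
Clearly $f_0^+=0$. As $\omega$ is good, Fano's inequality gives $f_{s+1}^-\le1+\zeta p\le2\zeta p$. The next two steps treat $j\in[s]$.

\emph{Step 1: $U$ nearly determines $Y$.} For a $1-\zeta$ fraction of the $k\in[\Lambda]$, choose a $j$-companion $\omega_k$ after which key $j$ has index $k$. Let $\Theta$ contain the rule of layer $\ell_j$, its state and the value of key $j$ after each $\omega_k$, and the list of exposed values of key $j$ for each value of $C^{\ell_j}$ at the end of the round.

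Suppose we know $U$ and $\Theta$. Suppose we also know the other inputs to layer $\ell_j$ in the stream block and the following guard, and $C^{\ell_j-1}$ at that guard. This extra data has $O(gp)=o(\Lambda p)$ bits, and neither it nor $U$ changes when $\omega$ is replaced by $\omega_k$. So we can compute the final record $C^{\ell_j}$ after every $\omega_k$. With probability at least $1-\zeta$ that round is stable. Subtracting the old first accumulator from each candidate then gives a list of at most $R$ symbols containing $Y_k$. Hence
\[
\Ent(Y\mid U,\Theta)\le o(\Lambda p)+\Lambda(1+\log R+2\zeta p)\le3\zeta\Lambda p .
\]
Since $U$ has $\Lambda P$ bits, the chain rule gives
\begin{equation}\label{eq:joint}
\frac1\Lambda\sum_k\Ent(U_k,Y_k\mid\Pi_k)\le P+3\zeta p .
\end{equation}

\emph{Step 2: both sequences carry fresh information.} The tuple $\Pi_k$ is a function of $(H,x_{<k})$, so $\Ent(Y_k\mid\Pi_k)=p$. Given $(H,x_{<k})$, the token $U_k$ determines the model's answer at position $k$, while the correct answer is uniform on $N$ values. By Fano's inequality, the average of $\Ent(U_k\mid H,x_{<k})$, and hence of $\Ent(U_k\mid\Pi_k)$, is at least $(1-2\zeta)p$. Subtracting these two bounds in turn from \eqref{eq:joint} gives
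\[
f_j^+\le P-p+3\zeta p,\qquad f_j^-\le P-p+5\zeta p .
\]

\emph{Step 3: comparing the two heights.} Write $U,Y,\Pi$ for the objects of $i$, and $U',Y',\Pi'$ for those of $i'$. For each $k$, form a sketch $\Omega_k$ for $G_k^{a_i,a_{i'}}$.
\begin{itemize}
\item The program has both strings $\Theta$, the embedding, the decoding, and the rules of all \mS-layers.
\item The advice has $U_{<k},Y_{<k},U'_{<k},Y'_{<k}$ and all recurrent states before position $k$. This is $O(\Lambda p)$ bits.
\item Each \mT-layer between $\ell_i$ and $\ell_{i'}$ gives a view, namely its previous $W-1$ inputs. Its page is the resulting map $\{0,1\}^P\to\{0,1\}^P$.
\end{itemize}
There are fewer than $a_{i'}-a_i$ views, each of at most $(2-\zeta/2)n$ bits, and the program and pages have $\poly(m)$ bits. So this is a sketch. It determines $\Pi_k$ and $\Pi'_k$, and together with $U_k$ it determines $U'_k$. Lemma~\ref{lem:sketch} with $Q=Y_k$ gives
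\[
(1-\zeta)p\le\Ent(Y'_k\mid Y_k,\Omega_k)\le\Ent(U_k\mid Y_k,\Pi_k)+\Ent(Y'_k\mid U'_k,\Pi'_k).
\]
Averaging over $k$ yields $(1-\zeta)p\le f_i^++f_{i'}^-$. The upper bounds on these two terms prove the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Completeness holds for every $H$, and Section~\ref{app:wrong} refutes the standing assumption for part 4. For parts 2 and 3, a violating model has $B\le(2-\delta)B_\tau$ and $WP\le(2-\delta)W_\tau P_\tau$. In particular $\ell_1<\dots<\ell_s$.

\emph{Part 3.} Here also $P\le(3/2-20\zeta+o(1))p$. Since $\tau\not\preceq A$, for some $0\le i\le s$ fewer than $a_{i+1}-a_i$ \mT-layers lie between $\ell_i$ and $\ell_{i+1}$. Lemma~\ref{lem:bandwidth} implies $P\ge(3/2-9\zeta/2)p$, a contradiction. The last assertion of part 3 follows from $(\sqrt2-\delta)^2<2-\delta$ and $\sqrt2<3/2$.

\emph{Part 2.} The profile $A$ has at least $s$ \mS-layers, and hence at most $t$ \mT-layers. As $A\ne\tau$, we have $t\ge1$. After a good history, some main position has error at most $\zeta$. Lemma~\ref{lem:reach} with $a=t$ and $\ell=|A|$ gives $W\ge(1-\zeta)m$. The cache bound then gives $P\le(2-18\zeta+o(1))p$.

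If $A$ has fewer than $t$ \mT-layers, Lemma~\ref{lem:bandwidth} for the pair $(0,s+1)$ is a contradiction. Otherwise $A$ is a rearrangement of $\tau$, and $\ell_i$ is its $i$-th \mS-layer. Some $\ell_i$ then has fewer than $a_i$ \mT-layers below it or fewer than $t-a_i$ above it. Lemma~\ref{lem:bandwidth} for $(0,i)$ or $(i,s+1)$ gives $P\ge(2-9\zeta)p$, again a contradiction.

\emph{Choosing the tables.} For each $A$ and all large $m$, each soundness claim fails for less than a $1/m$ fraction of the tables. Section~\ref{app:fixed} shows the same for Theorem~\ref{thm:fixed}. Let $D_m\to\infty$ slowly enough. By a union bound, one $H$ satisfies all claims for all profiles of depth at most $D_m$. Set $F_m=F_H$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:theory}}\label{app:omitted}

\subsection{Hardness for a fixed length}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
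Section~\ref{app:wrong} covers wrong orderings. Make the standing assumption for the other claim, so that $B\le(2-\delta)B_\tau$ and $WP\le(\theta-\delta)W_\tau P_\tau$. As before, $A$ has at least $s$ \mS-layers and at most $t$ \mT-layers, and $t\ge1$.

Take a good history in the $\mathrm{probe}_0$ tail. The correct symbol is $G^{0,t}_{\Lambda+1}(x_{\Lambda+1})$. It is uniform, and $M$ has at most $2^P$ possible answers, so $P\ge p-1$. Lemma~\ref{lem:reach} gives $W\ge(1-\zeta)m$, so $P\le2p$.

Suppose $A$ has fewer than $t$ \mT-layers. Use their caches as views, the recurrent states as advice, and the embedding, decoding and recurrent rules as the program, as in Step 3 of Lemma~\ref{lem:bandwidth}. This sketch determines $M$'s answer for every last symbol, which contradicts Lemma~\ref{lem:sketch}. So $A$ is a rearrangement of $\tau$, we have $\theta=D/(D-1)$, and one of the following cases holds for some $i\in[s]$.

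\emph{Case 1: layer $\ell_i$ has $J<c:=a_i$ \mT-layers below it.} Take a good history in round $r$, and let $k$ be the index of key $i$. If the round is stable, the final record $C^{\ell_i}$ gives at most $R$ candidates for $y_k^{a_i}$. Lemma~\ref{lem:reach} gives $JW\ge(c-\zeta)m$.

\emph{Case 2: layer $\ell_i$ has $J<c:=t-a_i$ \mT-layers above it.} Work in the $\mathrm{probe}_i$ tail. By Lemma~\ref{lem:comp}, there is a history with $i$-companions $\omega_q$ for a $3/4$ fraction of the digits $q$. Put $G=G^{a_i,t}_{\Lambda+1}$ and $z=G^{0,a_i}_{\Lambda+1}(x_{\Lambda+1})$. The correct symbol after $\omega_q$ is $G(z+q)$.

Apply Lemma~\ref{lem:cut} to layers $\ell_i,\dots,|A|$ with $u=\Lambda-JW$. Given $(H,x_{\le\Lambda})$, the answer is determined by three objects:
\begin{itemize}
\item the $JW$ inputs to layer $\ell_i$ before the probe, which depend on neither $z$ nor $q$;
\item the recorded states, which depend only on $q$;
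\item the last input to layer $\ell_i$, which depends only on $z$.
\end{itemize}
Take the first object as the only view. Its page gives the answer as a function of the other two, and has $\poly(m)$ bits.

Let $\xi=(z_0,q_0)$ be uniform in $\Z_N^2$, and let $I=\{0,\dots,\sqrt N-1\}$. The advice gives the states for each $q\in q_0+I$ that has a companion, and the last input for each $z\in z_0+\sqrt N\,I$. It has $O(p\sqrt N)$ bits. Every $Q$ is uniquely a sum $z+q$ from these two sets, and for uniform $Q$ the pair $(z,q)$ is uniform. So the sketch predicts $G(Q)$ with probability at least $9/16$. By Lemma~\ref{lem:sketch} the view is not $c$-small, that is, $JWP>(c-\zeta/2)n$.

In both cases $JWP\ge(c-\zeta-o(1))mp$. Thus $1\le J\le c-1\le D-1$, and $WP\ge(\theta-\zeta-o(1))W_\tau P_\tau$. This is a contradiction.
\end{proof}

\subsection{Constructions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
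Two adjacent \mS-layers form one automaton on the product of their state spaces. Two adjacent \mT-layers form one \mT-layer with window $2W-1$. This proves item 1. For item 3, store all states, all windows and the output token.

For item 2 it suffices to simulate four \mT-layers by three. We first build a code that trades precision for window. Fix a step $\Delta$ and an integer $j\ge1$. Split each token $y_k$ of a sequence into $j$ equal bit strings $y_k(1),\dots,y_k(j)$, padding if needed. Put $y_k(0)=y_k(j+1)=0$, and define the code $E_j$ by
\[
u_k(i)=y_k(i)\oplus y_{k-\Delta}(i-1),\qquad 1\le i\le j+1 .
\]
Telescoping in the two directions gives
\[
y_k(i)=\bigoplus_{b=0}^{i-1}u_{k-b\Delta}(i-b)=\bigoplus_{b=1}^{j+1-i}u_{k+b\Delta}(i+b).
\]
Suppose $u$ is known on positions $1,\dots,j\Delta$. The first formula recovers $y_k(i)$ for $(i-1)\Delta<k\le j\Delta$. The second recovers it for $-\Delta<k\le(i-1)\Delta$. So the last $j\Delta$ outputs always determine the last $(j+1)\Delta$ inputs.

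For $v>j$, apply $E_{v-1},E_{v-2},\dots,E_j$ in this order, and call the result $E_{v\to j}$. It looks back $(v-j)\Delta$ positions and turns $P$ bits into $Pv/j+O(1)$ bits. Its last $j\Delta$ outputs determine its last $v\Delta$ inputs. One extra bit lets us represent the padding before the start by zero, which the code maps to zero.

Choose integers $j,q$ with $\sqrt2<j/q<\min\{\lambda,3/2\}$, and put $\Delta=\lceil W/q\rceil$. All three new layers have window $j\Delta\le\lambda W$. Let $y^1,\dots,y^4$ be the outputs of the four old layers.
\begin{enumerate}
\item The first layer computes the last $(j-q)\Delta+1$ tokens of $y^1$. It outputs the current token of $E_{2j-q\to j}(y^1)$.
\item The second layer decodes the last $(2j-q)\Delta$ tokens of $y^1$ and computes the last $(2j-2q)\Delta+1$ tokens of $y^2$. It outputs the current token of $E_{2q\to j}(y^2)$. This is possible because $2q-j\le2j-2q$.
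\item The third layer decodes the last $2q\Delta\ge2W$ tokens of $y^2$ and computes the current token of $y^4$.
\end{enumerate}
Since $(2j-q)/j\le2q/j<\sqrt2$, the precision is at most $\sqrt2P+O(1)\le\lambda P$.
\end{proof}

\end{document}
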